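# A Lee–Yang Theorem for Genetic Algorithms with Recombination and Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the infinite population genetic algorithm with proportional selection, uniform or gene pool recombination, and bitwise mutation at any rate below 1/2. We assume that the generating polynomial of the fitness function has no zero in a polydisc of radius $R>1$. This allows arbitrarily strong epistasis and exponentially many local optima. It holds, under Boltzmann scaling, for every ferromagnetic Ising function with a positive field. From a random population, the GA then converges to a stable fixed point in $O(\log \ell)$ generations for fixed $R$, where $\ell$ is the string length. There is no error threshold. A closed model on the schemata of order at most $k$ predicts allele frequencies with error $O(R^{-k/2})$, uniformly in time and in $\ell$. For every $R<1$ an error threshold can occur. For products of linear functions with a common optimum and positive mutation, we prove convergence without a rate.

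## 1 Introduction

The theory of genetic algorithms would like to read off from the fitness function what a GA will do over a whole run. For the infinite population model [16], this means deciding whether the trajectory converges, where and how fast, and whether a small set of variables is enough to follow it. The model has one variable for each string, and crossover makes it nonlinear.

Wright, Rowe, Poli and Stephens [20] made progress under two restrictions. They used gene pool recombination, which leaves only the allele frequencies as variables, and they took the fitness to be linear. They obtained a unique stable fixed point, and a convergence time for ONEMAX. Their wider aims were to follow low-order schemata over many generations, to join the Walsh analysis of fitness to that of the operators, and to use the gene pool GA as a guide to two-parent recombination.

For two-parent recombination and general string length, the convergence theorems known to us stay close to the non-epistatic case. They cover linear fitness with zero or small mutation [17], additive selection in continuous time [2], and weak selection or weak epistasis [11]. With strong epistasis, recombination can produce bistability [21], cycles and chaos [6]. Models with few variables can agree well with experiments [13], but they come without error bounds.

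We pursue the three aims of [20] by giving the gene pool GA *complex* allele frequencies. Suppose that selection reduces the odds of every non-optimal allele by a factor of at least $R>1$, at every linkage equilibrium whose complex odds have modulus below $R$. This says that a polynomial attached to the fitness function has no zeros in a polydisc. It is the property that Lee and Yang [8] proved for ferromagnets.

The key fact is that uniform crossover preserves this property of a population, although it need not bring the population close to linkage equilibrium. A condition on the $\ell$-variable gene pool model therefore controls the $2^\ell$-variable two-parent model. For the GA started from a random population, we prove the following.

- It converges at rate $R^{-t}$ to an asymptotically stable fixed point (theorem 9).
- Every schema containing the optimum is always at least as frequent as in an explicit one-variable model. The fixed point varies smoothly with the mutation rate, with bounds independent of $\ell$ (theorems 10 and 11).
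- Low-order schemata give a closed approximate model that is accurate for all time (theorem 12).

Linear functions lie on the boundary $R=1$, and theorem 14 treats their products. Theorem 15 shows that the threshold $R=1$ is sharp, that real allele frequencies would not suffice, and that the initial population cannot be arbitrary.

Most of our tools come from statistical mechanics. Its link to selection and mutation without crossover goes back to Leuthäusser [9]. We use the product theorem of Asano [1] and Ruelle [15], and we test operators on product vectors in the manner of Borcea and Brändén [4]. The contraction argument adapts that of Earle and Hamilton [7]. Truncating a series in a zero-free region is Barvinok's method [3], developed further in [12] and [10]. The closest recent work derives a simple principal eigenvalue [19] and spectral gaps [14] from the Lee–Yang property. It concerns linear operators, which in our setting means a GA without crossover. To our knowledge the property has not been applied to recombination before.

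Proofs longer than a few lines are collected in the appendix.

## 2 Notation

A binary string of length $\ell$ is identified with the set $S\subseteq\{1,\dots,\ell\}$ of positions where it has a 1. The number of ones is $\#S$, and $\Omega$ is the set of all strings. Exchanging 0 and 1 at a position commutes with mutation and recombination, so we label the alleles to make the all-zeros string $\emptyset$ the optimum.

Populations are the probability vectors indexed by $\Omega$, and they form the simplex $\Lambda$. The *random population* is the uniform vector, and $\delta$ is the population concentrated on $\emptyset$. A fitness function is a nonzero vector $f\ge0$.

We also use complex vectors. Write $\langle x\rangle=\sum_S x_S$, let $xx'$ be the coordinatewise product, and let $(D_\zeta x)_S=\zeta^{\#S}x_S$. The norm $\|\cdot\|$ is Euclidean.

For a set $J$ of positions, the marginal $x^J$ has entries
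$$x^J_I=\sum_{S\cap J=I}x_S \qquad (I\subseteq J).$$
These are the frequencies of the schemata with defining positions $J$, which have order $\#J$. The one containing the optimum has frequency $x^J_\emptyset$.

Let $\sigma_j(S)$ be $-1$ if $j\in S$ and $+1$ otherwise. The Walsh coefficients of $x$ are
$$\widehat x_T=2^{-\ell/2}\sum_S x_S\prod_{j\in T}\sigma_j(S).$$
The *bias* at position $j$ is $m_j=\sum_S x_S\sigma_j(S)$.

For $v\in\mathbb C^\ell$ write $v^S=\prod_{j\in S}v_j$. If no $v_j$ equals $-1$, the *linkage equilibrium with odds $v$* is the vector $L(v)$ given by $L(v)_S=v^S/\prod_j(1+v_j)$.

## 3 Zeros and Linkage Equilibrium

This section defines the class of fitness functions, interprets it through the gene pool GA, and gives examples.

**Definition 1** *For nonzero $x\in\mathbb C^\Omega$ let $P_x(z)=\sum_S x_Sz^S$. The **radius** of $x$ is*
$$r(x)=\sup\{\rho\ge0: P_x(z)\neq0\text{ whenever all }|z_j|<\rho\}.$$

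The *Walsh polynomial* $W_x(y)=\sum_T\widehat x_Ty^T$ satisfies
$$W_x(y)=2^{-\ell/2}\prod_j(1+y_j)\;P_x\!\left(\frac{1-y_1}{1+y_1},\dots,\frac{1-y_\ell}{1+y_\ell}\right).$$
Thus $r(x)\ge1$ if and only if $W_x$ has no zero with all $\operatorname{Re}y_j>0$.

The next lemma is part of proposition 2 of Ruelle [15].

**Lemma 2** *The radius is a continuous function from nonzero vectors to $[0,\infty]$. For vectors of positive radius:*

*(a) $r(xx')\ge r(x)r(x')$;*

*(b) $r(D_\zeta x)=r(x)/|\zeta|$;*

*(c) if $r(x)\ge1$, then $|x_S|\le|x_\emptyset|$ for all $S$.*

Evaluating $P_{xx'}$ at $(1,\dots,1)$ gives
$$r(x)\,r(x')>1\ \Longrightarrow\ \langle xx'\rangle\ne0. \tag{1}$$

We will work in the sets
$$\mathcal Y=\{x\in\mathbb C^\Omega:\langle x\rangle=1,\ r(x)\ge1\},\qquad \mathcal Y^\circ=\{x\in\mathcal Y: r(x)>1\}.$$
By lemma 2, $\mathcal Y$ is closed, and $\mathcal Y^\circ$ is dense in $\mathcal Y$ and open in the hyperplane $\langle x\rangle=1$. The set $\mathcal Y$ contains every $L(v)$ with $0\le v_j\le1$. In particular it contains $\delta$ and the random population.

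Write $P_f=A_j+z_jB_j$, where $A_j$ and $B_j$ do not involve $z_j$. Proportional selection applied to $L(v)$ multiplies the odds at position $j$ by $B_j(v)/A_j(v)$. This is the selection step of the gene pool GA. Solving $A_j+z_jB_j=0$ for $z_j$ gives the following, for any nonzero complex vector $f$ and any $R>0$.

**Lemma 3** *We have $r(f)\ge R$ if and only if $A_j(v)\neq0$ and $|B_j(v)/A_j(v)|\le1/R$ for every $j$ and every complex $v$ with all $|v_i|<R$.*

Several standard families of fitness functions have radius at least 1.

**Lemma 4**

*(a) A linear function $f=c+\sum_jb_j\sigma_j$ with $b_j\ge0$, $c>0$ and $c\ge\sum_j b_j$ has $r(f)\ge1$.*

*(b) An Ising function $f=\exp\big(\sum_{i<j}c_{ij}\sigma_i\sigma_j+\sum_jb_j\sigma_j\big)$ with all $c_{ij}\ge0$ and all $b_j\ge b>0$ has $r(f)\ge e^{2b}$.*

*(c) Let $f=\exp(\beta\sum_ig_i)$, where $g_i$ depends only on a set $V_i$ of at most $n$ positions and the $V_i$ cover all positions. Suppose that $g_i(\emptyset)\ge g_i(S)+1$ whenever $S$ meets $V_i$. If $e^\beta>2^n-1$, then $r(f)\ge(1+e^\beta)^{1/n}-1>1$.*

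Part (b) is the theorem of Lee and Yang [8]. It places no limit on the size or number of the couplings. Part (c) includes royal road functions and concatenated deceptive traps, with any overlap between blocks, at a selection strength that does not depend on $\ell$. By lemma 2, products of these examples give further ones.

## 4 The Model and Its Zeros

One generation consists of selection, recombination and mutation:
$$x(t+1)=\mathcal G(x(t)),\qquad \mathcal G=\mathcal U\circ\mathcal M\circ\mathcal F .$$
This is the order used in [16]. With gene pool recombination and a random initial population, it gives the same allele frequencies as the model of [20].

The following subsections describe how each step acts on the radius.

### 4.1 Proportional selection

Selection is $\mathcal F(x)=fx/\langle fx\rangle$. We embed it in a family with a complex parameter. Let $\mathcal F_\zeta$ be selection with $D_\zeta f$ in place of $f$, and let $\mathcal G_\zeta=\mathcal U\circ\mathcal M\circ\mathcal F_\zeta$. Lemma 2 gives the following.

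**Lemma 5** *Let $r(f)\ge R>1$, $|\zeta|<R$ and $x\in\mathcal Y$. Then $\mathcal F_\zeta(x)$ is defined and has radius at least $R/|\zeta|>1$. Moreover $\mathcal F_1=\mathcal F$ and $\mathcal F_0(x)=\delta$.*

### 4.2 Mutation

Each bit is flipped independently with probability $\mu$, where $0\le\mu<1/2$ throughout. Put $\lambda=1-2\mu$. Mutation multiplies $\widehat x_T$ by $\lambda^{\#T}$ [16, 20], so
$$W_{\mathcal U(x)}(y)=W_x(\lambda y).$$
This formula also defines $\mathcal U$ for complex $\lambda$. For $R>1$ let
$$\alpha(R)=\pi/2-2\arctan(1/R)>0.$$

**Lemma 6** *If $r(x)\ge R>1$, $\lambda\ne0$ and $|\arg\lambda|<\alpha(R)$, then $r(\mathcal U(x))>1$. For $0<\lambda\le1$, mutation maps each of $\mathcal Y$ and $\mathcal Y^\circ$ into itself.*

### 4.3 Recombination

A child has $p$ parents drawn independently from the population. Independently at each position $j$, it copies parent $a$ with probability $w_{ja}$. The distribution of the child is $\mathcal M(x)$. This is a polynomial in $x$, so it is defined for complex vectors too.

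Uniform crossover has $p=2$ and $w_{ja}=1/2$. Gene pool recombination has $p=\ell$ and $w_{jj}=1$. Biased and multi-parent uniform crossover are also included. Unless stated otherwise, our results hold for all operators of this form.

**Theorem 7** *If $x\in\mathcal Y$, then $r(\mathcal M(x))\ge r(x)$.*

For uniform crossover, $W_{\mathcal M(x)}(y)$ is proportional to the multiaffine part of $W_x(y/2)^2$. In that case the invariance of $\mathcal Y$ can also be obtained from [5], where taking the multiaffine part is shown to preserve the half-plane property.

**Remark:** Independence of the positions matters. Let $x$ be uniform on the palindromes of length 6. Then $W_x$ is proportional to $(1+y_1y_6)(1+y_2y_5)(1+y_3y_4)$, so $x\in\mathcal Y$. After one-point crossover, the Walsh polynomial at $(y,\dots,y)$ is proportional to $1+2(1+y^2)+2(1+y^2)^2$. This has a zero with $\operatorname{Re}y>0$.

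## 5 Fixed Points and Convergence

For $x,x'\in\mathcal Y^\circ$ define
$$d(x,x')=\sup_h|h(x)-h(x')|,$$
where $h$ ranges over the holomorphic maps from $\mathcal Y^\circ$ to the open unit disc. Clearly $d\le2$.

**Lemma 8** *If $r(f)\ge R>1$, then $\mathcal G$ maps $\mathcal Y$ continuously into $\mathcal Y^\circ$, and $d(\mathcal G(x),\mathcal G(x'))\le d(x,x')/R$ for all $x,x'\in\mathcal Y^\circ$.*

This leads to the main theorem.

**Theorem 9** *Let $r(f)\ge R>1$. Then $\mathcal G$ has exactly one fixed point $x^*$ in $\mathcal Y$, and it lies in $\Lambda$. Every eigenvalue of the differential of $\mathcal G$ at $x^*$ has modulus at most $1/R$, so $x^*$ is asymptotically stable.*

*Let $x(0)\in\mathcal Y$, for example the random population. Let $J$ be a nonempty set of positions and let $0<\epsilon\le1$. Then*
$$t\ge\frac{\ln(24\,\#J/\epsilon)}{\ln R}\quad\Longrightarrow\quad\|x(t)^J-(x^*)^J\|\le\epsilon\,\|(x^*)^J\|.$$

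For fixed $R$ and $\epsilon$, the whole population has relative error $\epsilon$ after $O(\log\ell)$ generations. Schemata of bounded order need only $O(1)$ generations. The rate $1/R$ is attained by $f_S=R^{-\#S}$ with $\mu=0$, since then $\mathcal G(L(v))=L(v/R)$.

### 5.1 The absence of an error threshold

At an error threshold, a population of long strings abruptly loses the optimum as the mutation rate rises. The next two theorems exclude this. The first says that the multiplicative function is the worst function of a given radius. Define
$$\tau_0=1,\qquad \tau_{t+1}=\frac{\mu R+(1-\mu)\tau_t}{(1-\mu)R+\mu\tau_t}.$$

**Theorem 10** *Let $r(f)\ge R>1$ and $x(0)\in\Lambda\cap\mathcal Y$. For every $t\ge1$ and every $J$,*
$$x(t)^J_\emptyset\ge(1+\tau_t)^{-\#J}.$$
*Equality holds for $f_S=R^{-\#S}$ and a random initial population.*

The sequence $\tau_t$ decreases to the nonnegative root $\tau<1$ of
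$$\mu\tau^2+(1-\mu)(R-1)\tau=\mu R. \tag{2}$$
Hence every bias of $x^*$ is at least $(1-\tau)/(1+\tau)>0$, whatever the string length. If $\mu=\chi/\ell$, then the optimum has frequency
$$x^*_\emptyset\ge\exp\left(-\frac{\chi R}{(1-\mu)(R-1)}\right).$$

**Theorem 11** *Let $r(f)\ge R>1$. Then $x^*$ is a real analytic function of $\mu\in[0,1/2)$. For $0<\lambda,\lambda'\le1$, its biases satisfy*
$$|\ln m_j(\lambda)-\ln m_j(\lambda')|\le\frac{\pi}{2\alpha(R)}\,|\ln\lambda-\ln\lambda'|.$$

### 5.2 A closed model on low-order schemata

Let $q_T$ be the frequency, after selection, of the schema with ones at the positions in $T$. Let $q'_T$ be its frequency after recombination. One generation of $\mathcal G_\zeta$ is given exactly by
$$q_T=\frac{\sum_{S\supseteq T}\zeta^{\#S}f_S\,x(t)_S}{\sum_S\zeta^{\#S}f_S\,x(t)_S}, \tag{3}$$
$$q'_T=\sum_{a:T\to\{1,\dots,p\}}\ \prod_{j\in T}w_{j,a(j)}\prod_{b=1}^pq_{a^{-1}(b)}, \tag{4}$$
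$$x(t+1)^J_I=\sum_{T\subseteq J}q'_T\,\lambda^{\#T}(-1)^{\#(T\setminus I)}\mu^{\#(I\setminus T)}(1-\mu)^{\#(J\setminus(I\cup T))}. \tag{5}$$
Equation (5) holds because a bit with value $X$ equals 1 after mutation with probability $\mu+\lambda X$. Taking $J$ to be all positions gives the values $x(t+1)_S$ needed in (3).

The *order-$k$ model* uses these equations with $S$ and $T$ restricted to sets of size at most $k$. Its arithmetic is done on power series in $\zeta$ modulo $\zeta^{k+1}$. Its prediction for a schema is the value at $\zeta=1$ of the polynomial given by (5).

The state of this model consists of $(k+1)\sum_{i\le k}\binom{\ell}{i}$ real numbers. It uses only the fitness of strings within Hamming distance $k$ of the optimum.

**Theorem 12** *Let $r(f)\ge R>1$ and $x(0)\in\Lambda\cap\mathcal Y$. For every $t\ge1$, the order-$k$ model predicts the frequency in $x(t)$ of any schema of order $n$ with error at most*
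$$\left(\frac{\sqrt R+1}{\sqrt R-1}\right)^{n}\frac{R^{-k/2}}{\sqrt R-1}.$$

The bound does not depend on the generation, the string length or the mutation rate. For local interactions, the cost of a prediction does not depend on them either.

**Corollary 13** *Fix $R>1$ and $\Delta\ge1$. Let $r(f)\ge R$, and let $f$ be given as a product of tabulated factors, one for each clique of a graph of maximum degree $\Delta$ on the positions. Use uniform crossover or gene pool recombination, and a random initial population. For $0<\epsilon\le1/2$, any allele frequency of any $x(t)$, or of $x^*$, can be computed to within $\epsilon$ in $(1/\epsilon)^{O(1)}$ arithmetic operations. The exponent depends only on $R$ and $\Delta$.*

### 5.3 Products of linear functions

For $\ell\ge2$, the linear functions of lemma 4(a) have radius exactly 1, because $P_f(-1,\dots,-1)=0$. A different complex parameter handles these functions and all their products. The products include integer power scalings of ONEMAX and functions with strong negative epistasis.

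**Theorem 14** *Let $f$ be a product of finitely many linear functions as in lemma 4(a), and let $0<\mu<1/2$. Then $\mathcal G$ has exactly one fixed point in $\Lambda\cap\mathcal Y$, and every trajectory starting in $\Lambda\cap\mathcal Y$ converges to it.*

### 5.4 Sharpness of the hypotheses

The first two examples below are built on the needle function, whose bistability was studied in [21].

**Theorem 15**

*(a) Let $0<R<1$ and $R/(1+R)<\mu<1/2$. The function $f=1+(1+R)^\ell\delta$ has radius at least $R$. From a random population, every bias stays between $0$ and $((1+R)(1-\mu))^\ell/(2\mu)$ for all time. This bound is exponentially small in $\ell$.*

*(b) Let $R>1$ and $0<\mu<1/2$. For all large $\ell$ there is a positive $f$ with $0<B_j(v)/A_j(v)\le1/R$ for all $j$ and all real $v\ge0$, for which the gene pool GA has at least three fixed points in $\Lambda\cap\mathcal Y$.*

*(c) For even $\ell$ there is an Ising function of radius at least $2/\sqrt3$ for which the GA with uniform crossover has at least $2^{\ell/2}$ asymptotically stable fixed points in $\Lambda$, for all sufficiently small $\mu$.*

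In case (c), theorem 9 determines which of these fixed points the GA reaches from a random population.

## 6 Discussion and Conclusion

One number attached to the fitness function, its radius, controls the infinite population GA with uniform crossover. When the radius exceeds 1, it bounds the convergence time from a random population, the frequency of the optimum, the sensitivity to the mutation rate, and the order of the schemata needed to predict the run. It is determined by the zeros of the Walsh polynomial, or equivalently by the gene pool GA with complex allele frequencies. For this class of functions, it supplies the connections proposed in [20].

The results predict the behavior of the GA, but they do not show that it solves a hard optimization problem. The optimum of a function of radius greater than 1 can be read from the signs of its order 1 Walsh coefficients. We also have no bound on the population size needed to follow the infinite population trajectory.

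One-point crossover, crossover rates strictly between 0 and 1, and rank-based selection are not covered. We do not know whether theorem 14 extends to every function of radius 1 with a unique optimum.

## 7 Appendix

We begin with a lemma that converts the distance $d$ into a bound on schema frequencies.

**Lemma 16** *Let $x,x'\in\mathcal Y^\circ$, $\#J=n\ge1$ and $0<\epsilon\le1$.*

*(a) If $r(x)\ge s>1$, then $|x^J_I|\le\big(\frac{s+1}{s-1}\big)^n$ for all $I\subseteq J$.*

*(b) If $d(x,x')\le\epsilon/(12n)$, then $\|x^J-(x')^J\|\le\epsilon\|(x')^J\|$.*

**Proof.** Fix $z$ with $|z_j|=1$ for $j\in J$ and $z_j=1$ otherwise. Then $P_x(z)=\sum_{I\subseteq J} x^J_Iz^I$. Move from $(1,\dots,1)$ to $z$ one coordinate at a time. Since $P_x(1,\dots,1)=1$, this gives
$$P_x(z)=\prod_{j\in J}\frac{1+\rho_jz_j}{1+\rho_j}.$$
Here $\rho_j$ is the ratio $B_j/A_j$ for the polynomial $P_x$, taken at the point reached just before coordinate $j$ is changed. By lemma 3, $\rho_j$ is holomorphic in $x\in\mathcal Y^\circ$ and $|\rho_j|\le1/r(x)<1$. Part (a) follows, because the $x^J_I$ are the Fourier coefficients of this function of $z$.

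For (b), use principal logarithms to define
$$\psi(x)=\sum_{j\in J}\big(\log(1+\rho_jz_j)-\log(1+\rho_j)\big).$$
This function is holomorphic on $\mathcal Y^\circ$, with $e^{\psi(x)}=P_x(z)$ and $|\operatorname{Im}\psi|<n\pi$. Now $\tanh$ maps the strip $|\operatorname{Im}u|<\pi/4$ conformally onto the unit disc. So
$$h=\tanh\frac{\psi-\psi(x')}{8n}$$
is allowed in the definition of $d$, and $h(x')=0$. Therefore
$$|\psi(x)-\psi(x')|\le8n\operatorname{artanh}\frac{\epsilon}{12n}\le\frac23\cdot\frac{144}{143}\,\epsilon<\epsilon\ln2 .$$
It follows that
$$|P_x(z)-P_{x'}(z)|\le(2^\epsilon-1)|P_{x'}(z)|\le\epsilon|P_{x'}(z)|.$$
Square this, integrate over $z$, and apply Parseval's identity. □

**Proof of lemma 4:** (a) The Walsh polynomial is proportional to $c+\sum_j b_jy_j$. This has positive real part when all $\operatorname{Re}y_j>0$.

(b) The factor $e^{c_{ij}\sigma_i\sigma_j}$ has Walsh polynomial proportional to $1+y_iy_j\tanh c_{ij}$. A product of two numbers with positive real part is never a negative real number, so this factor has radius at least 1. The factor $e^{\sum_j b_j\sigma_j}$ has generating polynomial proportional to $\prod_j(1+e^{-2b_j}z_j)$, so its radius is at least $e^{2b}$. Apply lemma 2(a).

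(c) Put $\rho=(1+e^\beta)^{1/n}-1$ and
$$u_i(S)=\rho^{\#(S\cap V_i)}e^{\beta(g_i(S)-g_i(\emptyset))}.$$
Then
$$P_{u_i}(z)=\prod_{j\notin V_i}(1+z_j)\,\Big(1+\sum_{\emptyset\ne I\subseteq V_i}u_i(I)z^I\Big).$$
The coefficients in the last sum total at most $e^{-\beta}((1+\rho)^n-1)=1$, so $r(u_i)\ge1$. Let $n_j\ge1$ be the number of sets $V_i$ containing $j$. Then $f$ is proportional to the product of the $u_i$ and the function $S\mapsto\prod_{j\in S}\rho^{-n_j}$, which has radius at least $\rho$. Apply lemma 2(a). □

**Proof of lemma 6:** Fix $z$ with all $|z_j|\le1$, and put $\mu=(1-\lambda)/2$. Then $P_{\mathcal U(x)}(z)=\langle xK\rangle$, where
$$K_S=\prod_{j\notin S}(1-\mu+\mu z_j)\prod_{j\in S}(\mu+(1-\mu)z_j).$$
With $u_j=(1-v_j)/(1+v_j)$, we have
$$P_K(v)=\prod_j\frac{1+v_j}{2}\Big((1+\lambda u_j)+z_j(1-\lambda u_j)\Big).$$
If $|v_j|\le1/R$, then $|\arg u_j|\le2\arctan(1/R)$. Hence $\operatorname{Re}(\lambda u_j)>0$, and so $|1+\lambda u_j|>|1-\lambda u_j|$. Thus $P_K$ has no zero on the closed polydisc of radius $1/R$, which gives $r(K)>1/R$.

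By (1), $P_{\mathcal U(x)}(z)\neq0$. This holds on the closed unit polydisc, so $r(\mathcal U(x))>1$.

For $0<\lambda\le1$ this proves the invariance of $\mathcal Y^\circ$. The invariance of $\mathcal Y$ follows from $W_{\mathcal U(x)}(y)=W_x(\lambda y)$. □

**Proof of theorem 7:** First suppose that $r(x)>1$. Fix $z$ with all $|z_j|<r(x)$, and put
$$s=\max(1,|z_1|,\dots,|z_\ell|)<r(x).$$
Regard the $p$ parents as one string of length $p\ell$. Its distribution $x^{\otimes p}$ has radius $r(x)$. Since positions are copied independently,
$$P_{\mathcal M(x)}(z)=\langle x^{\otimes p}K\rangle,\qquad K_{S_1,\dots,S_p}=\prod_j\sum_aw_{ja}\,z_j^{[j\in S_a]},$$
where $[j\in S_a]$ is 1 if $j\in S_a$ and 0 otherwise. In variables $u_{ja}$, the polynomial of $K$ is
$$P_K(u)=\prod_j\left(\prod_a(1+u_{ja})\cdot\sum_aw_{ja}\frac{1+z_ju_{ja}}{1+u_{ja}}\right).$$

The map $u\mapsto(1+z_ju)/(1+u)$ has no zero and no pole in the disc $|u|<1/s$. The image of that disc is therefore a disc, a half-plane or a point, and it omits 0. The image is convex, so each weighted average in the formula is nonzero when all $|u_{ja}|<1/s$.

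Hence $r(K)\ge1/s$, and (1) gives $P_{\mathcal M(x)}(z)\ne0$. The case $r(x)=1$ follows from the density of $\mathcal Y^\circ$ in $\mathcal Y$ and the continuity of $r$. □

**Proof of lemma 8:** By lemmas 5 and 6 and theorem 7, $\mathcal G_\zeta$ maps $\mathcal Y$ into $\mathcal Y^\circ$ whenever $|\zeta|<R$. It is a rational function of $(\zeta,x)$ whose denominator does not vanish there.

Let $h$ map $\mathcal Y^\circ$ holomorphically to the unit disc. Then so does $h\circ\mathcal G_\zeta$. The function
$$\zeta\mapsto h(\mathcal G_\zeta(x))-h(\mathcal G_\zeta(x'))$$
is therefore holomorphic on $|\zeta|<R$ and bounded by $d(x,x')$. It vanishes at 0 because $\mathcal G_0$ is constant. By the Schwarz lemma, its modulus at $\zeta=1$ is at most $d(x,x')/R$. Take the supremum over $h$. □

**Proof of theorem 9:** By lemma 8,
$$|h(\mathcal G^t(x))-h(\mathcal G^t(x'))|\le2R^{-t}$$
for $x,x'\in\mathcal Y^\circ$ and every $h$ in the definition of $d$. For $t\ge1$ this extends to $x,x'\in\mathcal Y$ by continuity. Lemma 16(b) now gives
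$$\|\mathcal G^t(x)^J-\mathcal G^t(x')^J\|\le\epsilon\,\|\mathcal G^t(x')^J\|\quad\text{whenever } R^t\ge24\,\#J/\epsilon. \tag{6}$$

The nonempty compact set $\Lambda\cap\mathcal Y$ is mapped continuously into itself. Its successive images are nested, and by (6) their diameters tend to zero. Their intersection is therefore a single fixed point $x^*$, and $x^*\in\mathcal Y^\circ$. Taking $x'=x^*$ in (6) gives the stated bound and the uniqueness in $\mathcal Y$.

Choose a complex ball about $x^*$ inside $\mathcal Y^\circ$. On this ball, (6) gives $\|\mathcal G^t(x)-x^*\|\le24\ell R^{-t}$ for large $t$. By Cauchy's estimate, the $t$-th power of the differential at $x^*$ has norm $O(R^{-t})$. Its spectral radius is therefore at most $1/R$. □

**Proof of theorem 10:** Let $C(s)$ be the set of nonnegative linear combinations of the vectors $(v^S)_{S\in\Omega}$ with $v\in[-s,s]^\ell$.

Suppose that $u$ is real, $u_\emptyset>0$ and $r(u)\ge1/s$. Then $P_u$ is positive on the open real cube $(-1/s,1/s)^\ell$, so it is nonnegative at the corners. These corner values are positive multiples of the Walsh coefficients of $D_{1/s}u$. (This sign property also appears as lemma 5 of [19].) Walsh inversion now gives $u\in C(s)$. In particular, $f\in C(1/R)$ and $x(0)\in C(1)$.

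Assume that $x(t)\in C(\tau_t)$, and put $s=\tau_t/R<1$. Then $fx(t)\in C(s)$, so $\mathcal F(x(t))$ is a convex combination of vectors $L(v)$ with $v\in[-s,s]^\ell$.

Recombination is multilinear in the distributions of the parents. Parents $L(v^{(1)}),\dots,L(v^{(p)})$ give the linkage equilibrium whose frequency of ones at position $j$ is
$$\sum_aw_{ja}\frac{v_j^{(a)}}{1+v^{(a)}_j}.$$
Since $v/(1+v)$ is increasing on $(-1,1)$, its odds again lie in $[-s,s]$.

Mutation acts on the odds by
$$\phi(v)=\frac{\mu+(1-\mu)v}{1-\mu+\mu v}.$$
On $[-1,1]$ this map is increasing and satisfies $\phi(v)\ge v$. So it maps $[-s,s]$ into $[-\phi(s),\phi(s)]$, and $\phi(s)=\tau_{t+1}$.

Thus $x(t+1)$ is a convex combination of vectors $L(v)$ with all $|v_j|\le\tau_{t+1}<1$. Each of these has
$$L(v)^J_\emptyset=\prod_{j\in J}(1+v_j)^{-1}\ge(1+\tau_{t+1})^{-\#J}.$$
For $f_S=R^{-\#S}$ and a random initial population, $x(t)=L(\tau_t,\dots,\tau_t)$, which gives equality. □

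**Proof of theorem 11:** The fixed point lies in the open set $\mathcal Y^\circ$ and is unique there. Its differential does not have eigenvalue 1. The analytic implicit function theorem gives the first claim.

Now start from $\delta$, and let $\lambda$ range over the sector $|\arg\lambda|<\alpha(R)$. By lemmas 5 and 6 and theorem 7, each $x(t)$ lies in $\mathcal Y^\circ$ and is holomorphic in $\lambda$. By lemma 3, its odds $\rho$ at position $j$ satisfy $|\rho|<1$. So its bias $(1-\rho)/(1+\rho)$ maps the sector into the right half-plane, and is positive for real $\lambda$.

The map $\lambda\mapsto\lambda^{\pi/(2\alpha(R))}$ takes the sector conformally onto that half-plane. There the hyperbolic distance between positive numbers $a$ and $b$ is $|\ln a-\ln b|$. The Schwarz–Pick lemma gives the stated inequality for $x(t)$. Let $t\to\infty$. □

**Proof of theorem 12:** Run $\mathcal G_\zeta$ from $x(0)$. All quantities in (3)–(5) are holomorphic for $|\zeta|<R$, and the denominator of (3) is nonzero at $\zeta=0$.

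By (3), $q_T$ is divisible by $\zeta^{\#T}$. By (4), so is $q'_T$. Every term that the order-$k$ model omits is therefore divisible by $\zeta^{k+1}$. By induction on $t$, the model computes the degree $k$ Taylor polynomial of $x(t)^J_I$ exactly.

Put $s=\sqrt R$ and $C=(s+1)/(s-1)$. For $|\zeta|\le s$, the vector after selection and recombination has radius at least $s$. By lemma 16(a), its schema frequencies of order $n$ have modulus at most $C^n$. Mutation acts on each marginal by a doubly stochastic matrix, so $|x(t)^J_I|\le C^n$ as well.

By Cauchy's estimate, the coefficient of $\zeta^i$ has modulus at most $C^ns^{-i}$. The sum over $i>k$ is $C^ns^{-k}/(s-1)$. □

**Proof of corollary 13:** By theorem 9 we may assume that $1\le t=O(\log(1/\epsilon))$. By theorem 12 we may take $k=O(\log(1/\epsilon))$. The frequency of ones at position $j$ in $x(t)$ is $\mu+\lambda\xi$, where $\xi$ is that frequency after the last selection step. It remains to compute $\xi$ modulo $\zeta^{k+1}$.

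Replace $\zeta^{\#S}$ by $\prod_{i\in S}\zeta_i$. Then $\xi$ is a power series in $\zeta_1,\dots,\zeta_\ell$ that is divisible by $\zeta_j$.

Let $V$ contain $j$, and set $\zeta_i=0$ for $i\notin V$. Selection now discards every string not contained in $V$. Before each selection step, the bits outside $V$ are independent of those inside. Hence $\xi$ becomes the corresponding series $\xi_V$ for the GA on the positions $V$, with $f$ restricted to subsets of $V$.

This restricted fitness is a product over the connected components of $V$, and all three operators preserve such products. So $\xi_V$ involves only the variables in the component of $j$. Consequently the variables of every monomial of $\xi$ form a connected set containing $j$.

There are at most $k\Delta^{2k}$ such sets of size at most $k$, since each is traced by a walk around a spanning tree. The monomials whose set of variables is exactly $V$ sum to
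$$\sum_{V':\ j\in V'\subseteq V}(-1)^{\#(V\setminus V')}\,\xi_{V'}.$$
With all $\zeta_i=\zeta$, this can be computed modulo $\zeta^{k+1}$ from (3)–(5) in $t\,2^{O(k)}$ operations. The total is $(1/\epsilon)^{O(1)}$. □

**Proof of theorem 14:** For $\operatorname{Re}s>0$ let
$$f^{(s)}=\prod_i\Big(c_i+s\sum_jb_{ij}\sigma_j\Big),$$
so that $f^{(1)}=f$. The Walsh polynomial of each factor is proportional to $c_i/s+\sum_jb_{ij}y_j$, which has positive real part when all $\operatorname{Re}y_j>0$. Hence $r(f^{(s)})\ge1$.

Fix $x(0)\in\Lambda\cap\mathcal Y$. We show by induction that the iterates $x^{(s)}(t)$ for the fitness $f^{(s)}$ are defined, lie in $\mathcal Y$, and are holomorphic in $s$.

The vector $f^{(s)}x^{(s)}(t)$ has radius at least 1. For $0<\theta<1$, its polynomial evaluated at $(\theta,\dots,\theta)$ is therefore a zero-free function of $s$. As $\theta\to1$, these functions converge locally uniformly to $\langle f^{(s)}x^{(s)}(t)\rangle$, which is positive for real $s\in(0,1)$. By Hurwitz's theorem the limit has no zeros. Theorem 7 and lemma 6 complete the induction step.

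At $s=0$ the map is $\mathcal U\circ\mathcal M$. These two operators commute, so its $t$-th iterate is $\mathcal U^t\circ\mathcal M^t$. This converges uniformly on $\Lambda$ to the random population. The differential there is diagonal in the Walsh basis, with entries
$$\lambda^{\#T}\sum_a\prod_{j\in T}w_{ja}\le\lambda<1\qquad(T\neq\emptyset).$$
So the map strictly contracts a small ball about the random population, and some iterate sends $\Lambda$ into the interior of that ball. Both properties persist for small real $s>0$. For such $s$, a single fixed point attracts all of $\Lambda$.

By lemma 2(c), the vectors $x^{(s)}(t)/x^{(s)}(t)_\emptyset$ are uniformly bounded. They converge for small real $s>0$, so by Vitali's theorem they converge on the whole half-plane. By the identity theorem, the limit does not depend on $x(0)$.

At $s=1$, all trajectories in $\Lambda\cap\mathcal Y$ therefore have a common limit. On that set $\langle fx\rangle\ge2^{-\ell}f_\emptyset>0$. So $\mathcal G$ is continuous there, and the limit is a fixed point. □

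**Proof of theorem 15:** (a) The polynomial $P_f=\prod_j(1+z_j)+(1+R)^\ell$ has no zero when all $|z_j|<R$.

Initially, and after every mutation step, $x_\emptyset\le(1-\mu)^\ell$. So selection replaces $x$ by $(x+\eta\delta)/(1+\eta)$, where
$$0\le\eta\le\kappa=((1+R)(1-\mu))^\ell.$$
Recombination preserves biases. A bias $m\ge0$ therefore becomes $\lambda(m+\eta)/(1+\eta)$, which lies in $[0,\lambda(m+\kappa)]$. Induction gives $0\le m\le\kappa/(2\mu)$.

(b) Let $\phi$ be as in the proof of theorem 10, and let $\tau>0$ be the root of (2). Then $\phi(0)<\tau$, and $\phi(v/R)>v$ for $0\le v<\tau$. Choose $\phi(0)<v_1<v_2<v_3<\tau$, and put
$$a=(1+v_2/R)^{\ell-1},\qquad f_S=R^{-\#S}+a\,\delta_S.$$
Then $P_f=\prod_j(1+z_j/R)+a$, which gives the bound on $B_j/A_j$.

On linkage equilibria with common odds $v\in[0,1]$, the gene pool GA acts by
$$g(v)=\phi\left(\frac vR\cdot\frac{(1+v/R)^{\ell-1}}{(1+v/R)^{\ell-1}+a}\right).$$
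We have $g(0)>0$ and $g(1)<1$. As $\ell\to\infty$, we have $g(v_1)\to\phi(0)<v_1$ and $g(v_3)\to\phi(v_3/R)>v_3$. So $g(v)-v$ changes sign at least three times when $\ell$ is large.

(c) Split the positions into pairs. Let $f$ be the product over pairs of the function with values $1,\frac14,\frac14,\frac34$ on $00,01,10,11$. Up to a constant factor, this is a function of lemma 4(b) with $e^{2b}=2/\sqrt3$.

Let $V$ be any union of pairs, and first take $\mu=0$. The population concentrated on $V$ is fixed. A rare string $S$ that mates with $V$ produces only strings $S'$ with $S'\triangle V\subseteq S\triangle V$. The differential is therefore triangular, as in [18], with eigenvalues
$$2\cdot2^{-\#(S\triangle V)}f_S/f_V\qquad(S\ne V).$$
Each pair on which $S$ and $V$ differ contributes a factor of at most $1/3$ to $2^{-\#(S\triangle V)}f_S/f_V$. So every eigenvalue lies in $(0,2/3]$.

These $2^{\ell/2}$ attracting fixed points persist for small $\mu>0$. They lie in $\Lambda$, because each still attracts the population concentrated on its string $V$. □

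## References

[1] T. Asano. Theorems on the partition functions of the Heisenberg ferromagnets. *Journal of the Physical Society of Japan*, 29:350–359, 1970.

[2] M. Baake and E. Baake. An exactly solved model for mutation, recombination and selection. *Canadian Journal of Mathematics*, 55:3–41, 2003.

[3] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[4] J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Inventiones Mathematicae*, 177:541–569, 2009.

[5] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 32:88–187, 2004.

[6] Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. Preprint, arXiv:2612.27555, 2026.

[7] C. J. Earle and R. S. Hamilton. A fixed point theorem for holomorphic mappings. In *Global Analysis*, Proceedings of Symposia in Pure Mathematics 16, pages 61–65. AMS, 1970.

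[8] T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. *Physical Review*, 87:410–419, 1952.

[9] I. Leuthäusser. Statistical mechanics of Eigen's evolution model. *Journal of Statistical Physics*, 48:343–360, 1987.

[10] J. Liu, A. Sinclair, and P. Srivastava. The Ising partition function: zeros and deterministic approximation. *Journal of Statistical Physics*, 174:287–315, 2019.

[11] T. Nagylaki, J. Hofbauer, and P. Brunovský. Convergence of multilocus systems under weak epistasis or weak selection. *Journal of Mathematical Biology*, 38:103–133, 1999.

[12] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46:1893–1919, 2017.

[13] A. Prügel-Bennett and J. L. Shapiro. Analysis of genetic algorithms using statistical mechanics. *Physical Review Letters*, 72:1305–1309, 1994.

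[14] C. Rayudu and J. Takahashi. Spectral gap of Lee–Yang Hamiltonians. Preprint, arXiv:2607.10765, 2026.

[15] D. Ruelle. Characterization of Lee–Yang polynomials. *Annals of Mathematics*, 171:589–603, 2010. arXiv:0811.1327.

[16] M. D. Vose. *The Simple Genetic Algorithm: Foundations and Theory*. MIT Press, 1999.

[17] M. D. Vose and A. H. Wright. Simple genetic algorithms with linear fitness. *Evolutionary Computation*, 2(4):347–368, 1994.

[18] M. D. Vose and A. H. Wright. Stability of vertex fixed points and applications. In *Foundations of Genetic Algorithms 3*. Morgan Kaufmann, 1995.

[19] B. Wong, S. Bravyi, D. Gosset, and Y. Liu. Lee–Yang tensors and Hamiltonian complexity. Preprint, arXiv:2602.03605, 2026.

[20] A. H. Wright, J. E. Rowe, R. Poli, and C. R. Stephens. A fixed point analysis of a gene pool GA with mutation. In *Proceedings of the Genetic and Evolutionary Computation Conference*. Morgan Kaufmann, 2002.

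[21] A. H. Wright, J. E. Rowe, C. R. Stephens, and R. Poli. Bistability in a gene pool GA with mutation. In *Foundations of Genetic Algorithms 7*. Morgan Kaufmann, 2003.
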